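# Observer order for the boundary stabilization of reaction-diffusion equations with either a smooth or a rough diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many modes a modal observer needs to stabilize a one-dimensional reaction-diffusion equation that is actuated at one end and has a Dirichlet or Neumann measurement at the other. Let $N_0$ be the number of modes to be stabilized, and let $N^\star$ be the least sufficient order, over all gains that give the truncated model the prescribed decay rate. We estimate $N^\star$ for a fixed diffusion coefficient, bounded above and away from zero, as the reaction rate or the decay rate grows. The order is always at most exponential in $N_0$. It is exponential for every coefficient of bounded variation, hence for every smooth one. Roughness reduces it. The order is polynomial whenever the $L^2$ modulus of continuity of the coefficient is comparable to $h^\alpha$ with $0<\alpha<1/2$. For every $\alpha\in(0,1)$, it is comparable to $N_0^{1/(1-\alpha)}$ on an open and dense set of $\alpha$-Hölder coefficients, parametrized by travel time.

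## 1 Introduction

A finite-dimensional observer for a parabolic PDE is usually built on a modal truncation. The neglected modes enter the measurement and may destabilize the loop. This spillover is overcome by observing more modes than are controlled, and the number of observed modes sets the size of the controller.

Early designs appear in [6,2], and computable conditions on the order in [9,10]. Lhachemi and Prieur [11] treated a Dirichlet actuation together with a Dirichlet or Neumann measurement at the opposite end. For a diffusion coefficient $p\in\mathcal C^2$, they proved that their controller succeeds once the observer order $N$ is large enough. A small-gain analysis of this type of controller is given in [8]. More recently, Natarajan and Paunonen [13] obtained Galerkin-based controllers of sufficiently large order for abstract parabolic systems defined by forms, which requires no smoothness of $p$. The dependence of modal state feedback on the decay rate is quantified in [16] for constant coefficients. The conditions on the order in these works are sufficient ones. To our knowledge, the influence of the regularity of $p$ on the order that is actually needed has not been examined.

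In [11], smoothness of $p$ serves to bound the traces of the eigenfunctions, and thereby the spillover. One may therefore ask how many more modes are needed when $p$ is rough. We show that far fewer may be needed. Let $N_0$ be the number of modes that do not decay faster than the prescribed rate, and let $N^\star$ be the least order for which the design can succeed (Definition 1). For both measurements, the following holds for fixed $p$ as $N_0\to\infty$.

| Coefficient $p$, with $p,1/p\in L^\infty$ | Least order |
|---|---|
| arbitrary | $N^\star/N_0\to\infty$ and $N^\star\le e^{CN_0}$ |
| bounded variation, e.g. $\mathcal C^2$ | $e^{cN_0}\le N^\star\le e^{CN_0}$ |
| $L^2$ modulus $\asymp h^\alpha$, $0<\alpha<1/2$ | $cN_0^{1/(1-\alpha)}\le N^\star\le CN_0^{1/(1-2\alpha)}$ |
| the same, with finitely many values | $N^\star\asymp N_0^{1/(1-2\alpha)}$ |
| open dense set of $\mathcal C^\alpha$ travel-time profiles, $0<\alpha<1$ | $N^\star\asymp N_0^{1/(1-\alpha)}$ |

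For instance, $p=2$ requires exponentially many modes, whereas $p(x)=2+(-1)^{\lfloor1/x\rfloor}$ requires about $N_0^2$. The lower bounds hold for all gains that give the truncated model the prescribed decay rate, and do not depend on a stability certificate. They concern the modal architecture, not arbitrary finite-dimensional controllers. The polynomial upper bounds hold for a suitably selected $N$, and are not claimed for every larger $N$.

The reason is that a rough medium reflects waves, so that the transmission from one end to the other is very small at certain high frequencies. Cutting the spectrum at such a frequency yields a very accurate model. The wave phenomenon itself is known. Castro and Zuazua [4] used it to disprove observability of waves in Hölder media, while the heat equation remains null controllable for bounded measurable coefficients [1]. Our estimates of it use the regularized energy of Colombini, De Giorgi and Spagnolo [5] and the Riccati equation for the reflection coefficient (see, e.g., [15]). The link between attenuation and mean-square oscillation of the coefficient underlies the sum rules of [15,3]. Our contribution is a two-sided relation between this attenuation and the observer order (Theorem 5), and the resulting growth rates.

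Section 2 collects notation and spectral facts. Section 3 treats the design and its order for a bounded measurable coefficient. Sections 4, 5 and 6 deal with coefficients that are of bounded variation, rough in mean square, and Hölder continuous. Examples are given in Section 7, and Section 8 concludes.

## 2 Notation and properties

Throughout, $p,q\in L^\infty(0,1)$ satisfy $0<p_*\le p\le p^*$ and $0\le q\le q^*$. The letters $c,C,M_1,M_2,\dots$ denote positive constants that depend only on $p$, $q$ and, where present, an exponent $\alpha$. We write $a\asymp b$ for $cb\le a\le Cb$. The $L^m$ norm is $\|\cdot\|_m$ and the $L^2$ inner product is $\langle\cdot,\cdot\rangle$. The moduli of continuity of $p$ are
$$\omega_m(h)=\sup_{0<h'\le h}\|p(\cdot+h')-p\|_{L^m(0,1-h')},\qquad m\in\{1,2,\infty\}.$$
They satisfy $\omega_1\le\omega_2\le\omega_\infty$ and $\omega_m(th)\le(1+t)\omega_m(h)$, and $\omega_1(h)\to0$ as $h\to0$.

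On $\mathcal D=\{f\in H^1(0,1):pf'\in H^1(0,1)\}$ we define two traces:

- for a Dirichlet measurement, $\Gamma_0f=(pf')(0)$ and $\Gamma_1f=f(0)$;
- for a Neumann measurement, $\Gamma_0f=f(0)$ and $\Gamma_1f=(pf')(0)$.

All statements cover both cases. The operator $\mathcal Af=-(pf')'+qf$, with domain $\{f\in\mathcal D:\Gamma_0f=f(1)=0\}$, is self-adjoint. It has simple eigenvalues $\lambda_1<\lambda_2<\cdots$ and a real orthonormal basis of eigenfunctions $\phi_n$. The norm of $D(\mathcal A^{1/2})$ is equivalent to the $H^1$ norm, and the min-max principle gives
$$\pi^2(n-\tfrac12)^2p_*\le\lambda_n\le\pi^2n^2p^*+q^*.\tag{1}$$
Set $c_n=\Gamma_1\phi_n$ and $\beta_n=-(p\phi_n')(1)$. Both are nonzero by Cauchy uniqueness. For $f\in\mathcal D$ with $\Gamma_0f=0$, integration by parts gives
$$\langle-(pf')'+qf,\phi_n\rangle=\lambda_n\langle f,\phi_n\rangle-\beta_nf(1).\tag{2}$$

Let $\varphi(\cdot,\lambda)$ solve $-(p\varphi')'+q\varphi=\lambda\varphi$ with $\Gamma_0\varphi=0$ and $\Gamma_1\varphi=1$. The function $\Delta(\lambda)=\varphi(1,\lambda)$ is entire and its zeros are the $\lambda_n$. Let $\psi=\varphi(\cdot,0)/\Delta(0)$, which is Lipschitz. By (2), the coefficients of $\varphi(\cdot,\lambda)/\Delta(\lambda)$ are $\beta_n/(\lambda_n-\lambda)$. The trace $\Gamma_1$ is continuous on $D(\mathcal A)$, so $\sum c_n^2/\lambda_n^2<\infty$. Applying it to $\varphi(\cdot,\lambda)/\Delta(\lambda)-\psi\in D(\mathcal A)$ yields
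$$\frac1{\Delta(\lambda)}=\frac1{\Delta(0)}+\lambda\sum_{n\ge1}\frac{c_n\beta_n}{\lambda_n(\lambda_n-\lambda)}.\tag{3}$$

The function $\psi^N(x)=\psi(x)\min(1,N(1-x))$ lies in $D(\mathcal A^{1/2})$, with $\|\psi-\psi^N\|_2^2\le C/N$ and $\|\mathcal A^{1/2}\psi^N\|_2^2\le CN$. Hence $\sum_{n>N}\beta_n^2/\lambda_n^2\le C/N$, and the Cauchy–Schwarz inequality gives
$$\sum_{n>N}|c_n\beta_n|/\lambda_n^2\le CN^{-1/2}.\tag{4}$$
The zeros of $\Delta$ are simple by (3). Grönwall's inequality for $(\varphi,\,p\varphi'/\sqrt{1+|\lambda|})$ and Hadamard's theorem give
$$|\Delta(\lambda)|\le Ce^{C\sqrt{|\lambda|}},\qquad \Delta(\lambda)=\Delta(0)\prod_{n\ge1}(1-\lambda/\lambda_n).\tag{5}$$
Finally, we define the *attenuation* up to the wavenumber $k$ as the nondecreasing function
$$H(k)=\max_{0\le\xi\le k^2}\log^+|\Delta(\xi)|.$$

## 3 Case of a bounded measurable coefficient

We consider, for $t>0$ and $x\in(0,1)$,
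$$z_t=(pz_x)_x+(q_c-q)z,\qquad \Gamma_0z(t,\cdot)=0,\qquad z(t,1)=u(t),\qquad y(t)=\Gamma_1z(t,\cdot),\tag{6}$$
where $q_c\in\mathbb R$. For a prescribed decay rate $\delta>0$, we set
$$\mu=q_c+\delta,\qquad N_0=\#\{n:\lambda_n\le\mu\},\qquad \Pi=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\le\mu\}.$$
We assume $N_0\ge1$, so that $N_0\asymp\sqrt\mu$ by (1). Asymptotic statements refer to $\mu\to\infty$ with $p$ and $q$ fixed.

### 3.1 Spectral reduction

Let $N\ge N_0+1$, and let $Z$ collect the modes $\langle z,\phi_n\rangle$, $n\le N$. By (2), $\dot Z=A_0Z+B_0u$. Here and below,
$$A_0=\operatorname{diag}(q_c-\lambda_n)_{n\le N},\qquad B_0=\operatorname{col}(\beta_1,\dots,\beta_N),\qquad C_0=[c_1\ \cdots\ c_N].$$
Given a feedthrough coefficient $d\in\mathbb R$, the part of the output missed by the truncated model is $\zeta=y-C_0Z-du$.

### 3.2 Control design

With real gains $K$ and $L$, the controller is
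$$\dot{\hat Z}=A_0\hat Z+B_0u-L(C_0\hat Z+du-y),\qquad \dot u=K\operatorname{col}(u,\hat Z).\tag{7}$$
Introduce
$$A_1=\begin{bmatrix}0&0\\B_0&A_0\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad \tilde L=\begin{bmatrix}0\\L\end{bmatrix}.$$
Then $X=\operatorname{col}(u,\hat Z,Z-\hat Z)$ satisfies
$$\dot X=FX+\mathcal L\zeta,\qquad F=\begin{bmatrix}A_1+B_1K&\tilde LC_0\\0&A_0-LC_0\end{bmatrix},\qquad \mathcal L=\begin{bmatrix}\tilde L\\-L\end{bmatrix}.\tag{8}$$
The gains are *admissible* if $F+\delta I$ is Hurwitz. They are *reduced* if their entries attached to the modes $n>N_0$ vanish. Since the $\lambda_n$ are distinct and $c_n\beta_n\ne0$, reduced gains can assign the $2N_0+1$ eigenvalues of $F$ attached to $u$ and to the first $N_0$ modes. We call *reference gains* the reduced gains that place all of them at $q_c-2\mu=-\delta-\mu$. These gains are admissible.

**Definition 1.** An order $N\ge N_0+1$ is *successful* if there are $d\in\mathbb R$, admissible gains, and $M>0$ such that every classical solution of (6)–(7) satisfies
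$$u(t)^2+\|\hat Z(t)\|^2+\|z(t,\cdot)\|_{H^1}^2\le Me^{-2\delta t}\big(u(0)^2+\|\hat Z(0)\|^2+\|z(0,\cdot)\|_{H^1}^2\big).\tag{9}$$
The least successful order is denoted by $N^\star$.

**Remark 2.** The observer of [11] estimates the modes of $w=z-\ell u$, with $\ell(x)=x^2$ or $\ell(x)=x$. The substitution $\hat z_n=\hat w_n+\langle\ell,\phi_n\rangle u$ turns that controller into (7), with admissible gains and $d=\Gamma_1\ell-\sum_{n\le N}c_n\langle\ell,\phi_n\rangle$. (The Neumann output is rescaled by $p(0)$.) The Lyapunov inequality of [11] holds for any initial observer state, so every order certified there is successful. Leaving $d$ free covers every other change of variable of this type. For rough $p$, the functions $x^2$ and $x$ need not belong to $\mathcal D$. We use $\ell=\psi$ instead, which gives
$$d=d_N:=\frac1{\Delta(0)}-\sum_{n\le N}\frac{c_n\beta_n}{\lambda_n}.$$

### 3.3 Stability analysis

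We write the Laplace variable as $s=q_c-\lambda$ and define
$$Q(\lambda)=-[1\ 0\ \cdots\ 0](sI-F)^{-1}\mathcal L,$$
$$R(\lambda)=\frac1{\Delta(\lambda)}-d-\sum_{n\le N}\frac{c_n\beta_n}{\lambda_n-\lambda}=d_N-d+\lambda\sum_{n>N}\frac{c_n\beta_n}{\lambda_n(\lambda_n-\lambda)}.\tag{10}$$
The truncation error $R$ is analytic for $\operatorname{Re}\lambda<\lambda_{N+1}$. For admissible gains, $Q$ is a real rational function of degree at most $2N+1$ without poles in $\Pi$. It is $O(|\lambda|^{-2})$ at infinity because the first entry of $\mathcal L$ is zero.

**Lemma 3.** *Let the gains be admissible. Then*
$$Q(\lambda_n)=0,\qquad Q'(\lambda_n)=\Delta'(\lambda_n),\qquad 1\le n\le N_0.\tag{11}$$
*If $1+QR$ has no zero in $\Pi$, then (9) holds. If (9) holds, then $1+QR$ has no zero in the interior of $\Pi$.*

**Proof.** For $\lambda\in\Pi$ and $\zeta=e^{st}$, equation (8) has exactly one solution proportional to $e^{st}$. Along it, $u$ has amplitude $-Q$, and $C_0Z+du+\zeta$ has amplitude $1-Q/\Delta+QR$. For $\lambda=\lambda_n$ with $n\le N_0$, this solution is $u=0$, $\hat Z=0$, $Z=-e^{st}\mathbf e_n/c_n$, where $\mathbf e_n$ is the $n$-th unit vector. Both amplitudes therefore vanish at $\lambda_n$, which gives (11).

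Set $w=z-\psi u$. Then $w_t=(q_c-\mathcal A)w+\psi(q_cu-\dot u)$ and $y=\Gamma_1w+u/\Delta(0)$. In the variables $(w,u,\hat Z)$, the closed-loop operator is a perturbation of $\operatorname{diag}(-\mathcal A,0)$ whose only unbounded term is $L\Gamma_1w$. This term has relative bound zero because $\sum c_n^2/\lambda_n^2<\infty$. Such perturbations preserve the generation of analytic semigroups [7, Thm. III.2.10], and the resolvent remains compact.

If there is no eigenvalue with $\operatorname{Re}s\ge-\delta$, the semigroup thus decays at rate $\delta$ on $L^2\times\mathbb R^{N+1}$ and on $D(\mathcal A)\times\mathbb R^{N+1}$. Interpolation gives (9). Conversely, (9) excludes eigenvalues with $\operatorname{Re}s>-\delta$.

It remains to show that, for $\lambda\in\Pi$, $s$ is an eigenvalue if and only if $1+Q(\lambda)R(\lambda)=0$. An eigenvector has $z=y\varphi(\cdot,\lambda)$ and $u=y\Delta(\lambda)$. Hence $\zeta=R(\lambda)u$, an identity that extends by continuity to $\lambda=\lambda_n$. By (8), $u=-Q(\lambda)\zeta$. If $1+QR\ne0$ at $\lambda$, we get successively $\zeta=0$, $X=0$, $y=0$ and $z=0$.

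If instead $1+QR=0$ at $\lambda$, then $\Delta(\lambda)\ne0$ by (11). Take $z=\varphi(\cdot,\lambda)/\Delta(\lambda)$ and $X=(sI-F)^{-1}\mathcal LR(\lambda)$. Then $u=1$, and $Z=(sI-A_0)^{-1}B_0$ is the vector of the first $N$ modes of $z$. This defines an eigenvector. ∎

**Theorem 4.** *Fix reduced admissible gains and take $d=d_N$. Then (9) holds for all sufficiently large $N$. The reference gains satisfy*
$$\sup_{\lambda\in\Pi}|\lambda Q(\lambda)|\le e^{M_1N_0},\tag{12}$$
*and with them (9) holds for every $N\ge e^{CN_0}$.*

**Proof.** For reduced gains and $n>N_0$, the $n$-th observation error in (8) is not driven by $\zeta$, and $\hat z_n$ acts on no other component. So $Q$ does not depend on $N$. If $\lambda_{N+1}\ge2\mu$, then (4) and (10) give $|R(\lambda)|\le C|\lambda|N^{-1/2}$ on $\Pi$. Since $\lambda Q$ is bounded on $\Pi$, we have $|QR|<1$ there for large $N$, and Lemma 3 applies. The last claim follows in the same way from (12).

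To prove (12), let $P(\lambda)=\prod_{n\le N_0}(\lambda-\lambda_n)$. By (11) and the decay at infinity, $Q=PS/(\lambda-2\mu)^{2N_0+1}$. Here $S$ is the polynomial of degree less than $N_0$ that interpolates the entire function $(\lambda-2\mu)^{2N_0+1}\Delta/P$ at the zeros of $P$. Hermite's formula reads
$$S(\lambda)=\frac1{2\pi i}\oint_{|\xi|=2\mu}\frac{(\xi-2\mu)^{2N_0+1}\Delta(\xi)}{P(\xi)^2}\,\frac{P(\xi)-P(\lambda)}{\xi-\lambda}\,d\xi.$$
On the contour, $|P(\xi)|\ge\mu^{N_0}$, and the last quotient has modulus at most $N_0(3\mu+|\lambda|)^{N_0-1}$. On $\Pi$, we have $|\lambda-2\mu|\ge\max(\mu,|\lambda|)\ge(3\mu+|\lambda|)/4$. With (5), we obtain
$$|Q(\lambda)|\le Ce^{C\sqrt\mu}N_0\,16^{2N_0+1}\frac{\mu^2}{(3\mu+|\lambda|)^2},\qquad\lambda\in\Pi.$$
This gives (12) because $\mu\asymp N_0^2$. ∎

### 3.4 Order of the observer

The next theorem shows that $N^\star$ is determined, up to constants, by the attenuation.

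**Theorem 5.** *There is $M_2$ such that the following holds for all sufficiently large $N_0$.*

*(i) If $H(k)\ge M_2N_0$, then some $N\le M_2k$ is successful, with the reference gains and $d=d_N$.*

*(ii) Every successful $N$ satisfies $H(M_2N)+\log N\ge N_0/M_2$.*

**Proof.** Let $\xi_0\in(\lambda_N,\lambda_{N+1})$. By the product in (5), $1/\Delta$ is bounded near infinity in the half-plane $\operatorname{Re}\xi\le\xi_0$. Its residue at $\lambda_n$ is $-c_n\beta_n$. Closing the contour to the left gives, for $\operatorname{Re}\lambda,\operatorname{Re}\lambda'<\xi_0$,
$$R(\lambda)-R(\lambda')=\frac{\lambda-\lambda'}{2\pi}\int_{\mathbb R}\frac{dt}{\Delta(\xi)(\xi-\lambda)(\xi-\lambda')},\qquad\xi=\xi_0+it.\tag{13}$$

*Proof of (i).* Let $\xi_0\le k^2$ attain the maximum defining $H(k)$. By (5), $\log^+|\Delta|\le CN_0$ on $[0,2\lambda_{N_0+1}]$. If $M_2$ is large, it follows that $\xi_0>2\lambda_{N_0+1}>2\mu$. Select $N=\#\{n:\lambda_n<\xi_0\}$, so that $N_0+1\le N\le Ck$.

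We have $R(0)=0$, and $|\Delta(\xi_0+it)|\ge|\Delta(\xi_0)|$ by (5). Formula (13) with $\lambda'=0$ and the Cauchy–Schwarz inequality give
$$|R(\lambda)|\le\frac{|\lambda|}{\xi_0|\Delta(\xi_0)|}\le|\lambda|e^{-M_2N_0},\qquad\lambda\in\Pi.$$
For $M_2>M_1$, (12) yields $|QR|<1$ on $\Pi$, and Lemma 3 applies.

*Proof of (ii).* Consider a controller of order $N$ as in Definition 1. Choose $j\in\{1,2\}$ maximizing $\varepsilon=|R(\lambda_j)|$. We bound $\varepsilon$ from below and from above.

*Step 1: the truncation error cannot be too small.* Fix $\lambda\in[\lambda_1,\lambda_2]$ and set $\Phi(\xi)=(\xi-\lambda)^2\Delta(\xi)$. By Rolle's theorem, $\Phi'(\xi_0)=0$ for some $\xi_0\in(\lambda_N,\lambda_{N+1})$. Let $\nu_n$ enumerate the zeros of $\Phi$ with multiplicity, and set $\theta_n=1/(\nu_n-\xi_0)$. Then
$$\frac{\Phi(\xi_0)}{\Phi(\xi_0+it)}=\prod_n\frac1{1-it\theta_n}.$$
As in Schoenberg's theory [14], this is the characteristic function of $Y=\sum\theta_nY_n$, where the $Y_n$ are independent standard exponential variables. The mean and variance of $Y$ are
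$$\sum\theta_n=-\frac{\Phi'(\xi_0)}{\Phi(\xi_0)}=0,\qquad \sum\theta_n^2=-\frac{\Phi''(\xi_0)}{\Phi(\xi_0)}.$$
The density $f_Y$ is continuous because the characteristic function is integrable. It is log-concave because log-concavity is preserved by convolution and weak limits. Formula (13), Fourier inversion and Lemma 12 give
$$|R'(\lambda)|=\frac{f_Y(0)}{|\Phi(\xi_0)|}\ge\frac1{8\sqrt{|\Phi(\xi_0)\Phi''(\xi_0)|}}.$$

Every $\xi$ with $|\xi-\xi_0|\le1$ can be written $(k_0+i\eta)^2$ with $|k_0|\le CN$ and $0\le\eta\le1$. Apply Lemma 11 to $\log|\Delta(k^2)|$ with radius $N$, using (5) on the arc. This gives $\log|\Delta(\xi)|\le H(CN)+C$. By Cauchy's estimates, $|\Phi(\xi_0)|$ and $|\Phi''(\xi_0)|$ are at most $CN^4e^{H(CN)}$. The mean value theorem on $[\lambda_1,\lambda_2]$ now gives, whatever the value of $d$,
$$\varepsilon\ge cN^{-4}e^{-H(CN)}.\tag{14}$$
In particular $\varepsilon\ge e^{-CN}$, by (5).

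*Step 2: a doubling estimate.* Let $r=\mu/20$, and assume that $N_0$ is large enough that $\lambda_2\le r/2$. For a function $f$, let $\mathsf M_f(t)$ be the maximum of $|f|$ on $|\lambda-\lambda_j|=t$. Let $\mathsf G_f$ be the geometric mean of $|f|$ on $|\lambda-\lambda_j|=r$.

On the disc of radius $5r$ we have $\operatorname{Re}\lambda\le3\mu/4$, so $|R'|\le C$ by (4) and (10). Since $\mathsf G_R\ge\varepsilon$ by subharmonicity,
$$\mathsf M_R(5r)\le\varepsilon+C\mu\le e^{CN}\mathsf G_R.$$
A factor $\lambda-a$ has geometric mean $\max(r,|a-\lambda_j|)$, and its maximum at radius $5r$ is at most six times this value. A pole $a$ of $Q$ satisfies $|a-\lambda_j|\ge10r$, so the maximum of $|\lambda-a|^{-1}$ at radius $5r$ is at most twice its geometric mean. Hence $\mathsf M_Q(5r)\le12^{2N+1}\mathsf G_Q$. Geometric means are multiplicative, so $W=QR$ satisfies
$$\mathsf M_W(5r)\le e^{M_3N}\mathsf G_W\le e^{M_3N}\mathsf M_W(r).$$

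*Step 3: stability forces a small error.* By Lemma 3, $f=\log(1+W)$ is analytic on the closed disc of radius $5r$, and we may normalize it by $f(\lambda_j)=0$. The Borel–Carathéodory inequality, Step 2, and the bound $1+|W|\le e^{|f|}$ give
$$\mathsf M_f(r)\le\tfrac12\log\big(1+\mathsf M_W(5r)\big)\le\tfrac12M_3N+\tfrac12\mathsf M_f(r).$$
Thus $\mathsf M_f(r)\le M_3N$.

On the real diameter, $1+W$ is real and does not vanish, so $f$ is real. By (11), $f$ therefore vanishes at every eigenvalue in the disc. By (1), at least $cN_0$ eigenvalues other than $\lambda_j$ lie within distance $r/2$ of $\lambda_j$. Jensen's inequality for $f(\lambda)/(\lambda-\lambda_j)$, together with (11), yields
$$|\Delta'(\lambda_j)|\,\varepsilon=|f'(\lambda_j)|\le\frac{M_3N}{r}\,2^{-cN_0}.$$
The nonzero numbers $\Delta'(\lambda_1)$ and $\Delta'(\lambda_2)$ depend only on $p$ and $q$. Comparison with (14) gives $H(CN)+5\log N\ge cN_0-C$, which proves (ii). ∎

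## 4 Case of a coefficient of bounded variation

We now estimate $H$. The estimates are stated for a general coefficient because they are also used in Sections 5 and 6.

### 4.1 Reduction to travelling waves

Introduce the travel time $\tau(x)=\int_0^xp^{-1/2}$ and set $T=\tau(1)$. This change of variable is bi-Lipschitz. From now on, a dot denotes $d/d\tau$. Let $\chi$ solve $(p\chi')'=q\chi$ with $\chi(0)=1$ and $(p\chi')(0)=0$. Then $\chi$ is Lipschitz and $\chi\ge1$.

For $k=k_0+i\eta$ with $|k|\ge1$ and $\eta\ge0$, define
$$g=\tfrac12\log p+2\log\chi,\qquad f_1=\frac{\varphi(\cdot,k^2)}{\chi},\qquad f_2=\frac ik\,p\chi^2\frac{df_1}{dx}.$$
A direct computation gives
$$\dot f_1=-ike^{-g}f_2,\qquad \dot f_2=-ike^{g}f_1,\qquad \Delta(k^2)=\chi|_{x=1}\,f_1(T).\tag{15}$$
The initial value of $f=(f_1,f_2)$ is $(1,0)$ or $(0,i/k)$, depending on the measurement.

Define the waves $a_\pm=e^{g/2}f_1\pm e^{-g/2}f_2$ and the flux $J=|a_+|^2-|a_-|^2=4\operatorname{Re}(f_1\bar f_2)$. By (15),
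$$J(0)=0,\qquad \dot J=2\eta\big(|a_+|^2+|a_-|^2\big).\tag{16}$$
Hence $J\ge0$, and the reflection coefficient $\rho=a_-/a_+$ satisfies $|\rho|\le1$.

Following [5], we also average the coefficient over one wavelength. With $h=1/|k|$, let $\tilde p(x)$ be the mean of $p$ on $[(1-h)x,(1-h)x+h]$. Then $p_*\le\tilde p\le p^*$, $\|p-\tilde p\|_m\le2\omega_m(h)$ and $\|\tilde p'\|_m\le\omega_m(h)/h$. Set $\tilde g=\frac12\log\tilde p+2\log\chi$ and $\gamma=g-\tilde g$. These functions are uniformly bounded, and
$$|k|\,\|\gamma\|_m+\|\dot{\tilde g}\|_m\le C\big(1+|k|\omega_m(1/|k|)\big).\tag{17}$$
By (15), the regularized waves $\tilde a_\pm=e^{\tilde g/2}f_1\pm e^{-\tilde g/2}f_2$ satisfy
$$\dot{\tilde a}_\pm=\mp ik\cosh(\gamma)\,\tilde a_\pm+V_\pm\tilde a_\mp,\qquad V_\pm=\tfrac12\dot{\tilde g}\mp ik\sinh\gamma.\tag{18}$$

Finally, let $U(k)=\log|\Delta(k^2)|-T\operatorname{Im}k$. This function is subharmonic on $\mathbb C$, and $U(k)\le H(|k|)$ for real $k$.

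**Lemma 6.** *For $k=k_0+i\eta$ with $|k|\ge1$,*
$$U(k)\le C+C|k|\,\omega_1(1/|k|)\qquad\text{if }\eta\ge0,\tag{19}$$
$$U(k)\le C+\frac C\eta\big(1+|k|^2\omega_2(1/|k|)^2\big)\qquad\text{if }\eta>0,\tag{20}$$
$$U(k)\ge2\eta\|\rho\|_2^2-2\log|k|-C\qquad\text{if }\eta\ge1.\tag{21}$$

**Proof.** The Hermitian part of the matrix of (18) has diagonal entries $\pm\eta\cosh\gamma$ and off-diagonal entries $\frac12\dot{\tilde g}\mp ik_0\sinh\gamma$. Its largest eigenvalue is $\sqrt{\eta^2+b^2}$, where $b=(|k|^2\sinh^2\gamma+\dot{\tilde g}^2/4)^{1/2}$. Hence
$$U(k)\le C+\int_0^T\big(\sqrt{\eta^2+b^2}-\eta\big)\,d\tau.$$
The integrand is at most $b$ and at most $b^2/(2\eta)$. With (17), this gives (19) and (20).

Now let $\eta\ge1$ and $\tau_0=T/|k|$. By (15), $\|f\|$ varies by at most a constant factor on any interval of length $\tau_0$. So (16) gives
$$J(\tau_0)\ge c|k|^{-3},\qquad J(T)\ge c|k|^{-1}\|f(T)\|^2.$$
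Since $J(T)\le4|f_1(T)|\,\|f(T)\|$, the second bound implies $|f_1(T)|^2\ge c|k|^{-1}J(T)$. On $[\tau_0,T]$, (16) also gives
$$\frac{\dot J}{J}=2\eta\,\frac{1+|\rho|^2}{1-|\rho|^2}\ge2\eta(1+2|\rho|^2).$$
Integrating, and using $\eta\tau_0\le T$ and $|\rho|\le1$ on $[0,\tau_0]$, we obtain (21). ∎

### 4.2 Order of the observer

**Theorem 7.** *For $N_0$ large enough, every successful order $N$ satisfies*
$$N\omega_1(1/N)+\log N\ge cN_0.\tag{22}$$
*In particular, as $N_0\to\infty$:*

*(i) $N^\star/N_0\to\infty$ for every coefficient $p$;*

*(ii) if $p$ has bounded variation, then $e^{cN_0}\le N^\star\le e^{CN_0}$;*

*(iii) if $\omega_1(h)\le Ch^\alpha$ with $0<\alpha<1$, then $N^\star\ge cN_0^{1/(1-\alpha)}$.*

**Proof.** For $1\le k\le M_2N$ we have $k\omega_1(1/k)\le(k+N)\omega_1(1/N)$. So (19) gives
$$H(M_2N)\le C+CN\omega_1(1/N),\tag{23}$$
and (22) follows from Theorem 5(ii). The left-hand side of (22) is $o(N)$, which proves (i). Under the assumption of (iii), it is $O(N^{1-\alpha})$. If $p$ has bounded variation, then $\omega_1(h)\le Ch$, which gives the lower bound in (ii). The upper bound is Theorem 4. ∎

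**Remark 8.** By Remark 2, the matrix inequalities of [11] for boundary measurements are infeasible when $N<e^{cN_0}$ and $N_0$ is large, for every $p\in\mathcal C^2$. No other Lyapunov function, admissible gains, or change of variable $w=z-\ell u$ can remove this exponential growth.

## 5 Case of a coefficient that is rough in mean square

**Theorem 9.** *Assume that $\omega_2(h)\asymp h^\alpha$ as $h\to0$, with $0<\alpha<1/2$. Then, for $N_0$ large enough,*
$$cN_0^{1/(1-\alpha)}\le N^\star\le CN_0^{1/(1-2\alpha)}.$$
*If in addition $p$ takes finitely many values, then $N^\star\asymp N_0^{1/(1-2\alpha)}$. The upper bound is achieved with the reference gains and $d=d_N$.*

**Proof.** The lower bounds follow from Theorem 7(iii). Indeed $\omega_1\le\omega_2$, and $\omega_1\le C\omega_2^2$ when $p$ takes finitely many values. By Theorem 5(i), it remains to prove $H(k)\ge ck^{1-2\alpha}$ for large $k$.

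Take $k=i\eta$ with $\eta\ge1$. By (15), $f_1$ and $f_2$ are real and nonnegative, and $f_1+f_2>0$. Set $\sigma=f_2/(f_1+f_2)$ and $\Sigma=e^g/(1+e^g)$. Then
$$\dot\sigma=\frac{\eta\,a_+a_-}{(f_1+f_2)^2},\qquad \Sigma-\sigma=\frac{e^{g/2}a_-}{(1+e^g)(f_1+f_2)}.$$
Since $a_-=\rho a_+$ and $|a_+|\le C(f_1+f_2)$, we get $|\dot\sigma|\le C\eta|\rho|$ and $|\Sigma-\sigma|\le C|\rho|$. Returning to the variable $x$, for $0<h\le1/\eta$,
$$\|\Sigma(\cdot+h)-\Sigma\|_{L^2(0,1-h)}\le2\|\Sigma-\sigma\|_2+h\|\sigma'\|_2\le C\|\rho\|_2.$$
Now $p=\chi^{-4}\Sigma^2/(1-\Sigma)^2$, where $\chi$ is Lipschitz and $\Sigma$ stays in a compact subset of $(0,1)$. Hence $\omega_2(1/\eta)\le C(\|\rho\|_2+1/\eta)$. For large $\eta$, it follows that $\|\rho\|_2\ge c\eta^{-\alpha}$, and (21) gives
$$U(i\eta)\ge c\eta^{1-2\alpha}.$$

We transfer this bound to the real axis. For $\Lambda\ge2$ and $0<\theta<\pi$, (20) gives $U(\Lambda\eta e^{i\theta})\le C(\Lambda\eta)^{1-2\alpha}/\sin\theta$. Lemma 11, with center $0$ and radius $\Lambda\eta$, yields
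$$c\eta^{1-2\alpha}\le H(\Lambda\eta)+C\Lambda^{-2\alpha}\eta^{1-2\alpha},$$
with constants independent of $\Lambda$. Fixing $\Lambda$ large enough completes the proof. ∎

## 6 Case of a Hölder coefficient

For $\alpha\ge1/2$, the mean reflection used in Section 5 is too weak to give a polynomial order. Resonance at selected wavenumbers is nevertheless sufficient, for every $\alpha<1$.

The *profile* of $p$ is the function $G$ on $[0,1]$ defined by $G(\tau(x)/T)=\log p(x)$. The coefficient is recovered from $T^{-1}=\int_0^1e^{G/2}$ and $x=T\int_0^{\tau/T}e^{G/2}$. Thus $p\mapsto G$ is a bijection from the positive $\alpha$-Hölder coefficients onto the Banach space $\mathcal C^\alpha([0,1])$. We set
$$\hat G(\xi)=\int_0^1G(s)e^{-i\xi s}\,ds,\qquad \Theta(G)=\liminf_{\kappa\to\infty}\ \kappa^\alpha\sup_{\xi\ge\kappa}|\hat G(\xi)|.$$
Shifting the integration variable by $\pi/\xi$ gives the classical bound
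$$|\hat G(\xi)|\le C_\alpha\|G\|_{\mathcal C^\alpha}\,\xi^{-\alpha},\qquad\xi\ge1,\tag{24}$$
where $C_\alpha$ depends only on $\alpha$. The condition $\Theta(G)>0$ means that this decay rate is attained at all large scales.

**Theorem 10.** *Let $0<\alpha<1$ and $p\in\mathcal C^\alpha([0,1])$. If $\Theta(G)>0$, then for $N_0$ large enough*
$$N^\star\asymp N_0^{1/(1-\alpha)},$$
*and the upper bound is achieved with the reference gains and $d=d_N$. Moreover, the profiles with $\Theta(G)>0$ form an open and dense subset of $\mathcal C^\alpha([0,1])$.*

**Proof.** The lower bound is Theorem 7(iii). For the upper bound, by Theorem 5(i), it suffices to prove $H(k)\ge ck^{1-\alpha}$ for large $k$.

By (24) and $\Theta(G)>0$, there is $\Lambda>1$ such that every interval $[\kappa,\Lambda\kappa]$ with $\kappa$ large contains a point $k_0$ with $|\hat G(2Tk_0)|\ge ck_0^{-\alpha}$. The Fourier transform of the Lipschitz function $\log\chi$ is $O(1/k_0)$. Hence, with $\eta=k_0^{1-\alpha}$,
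$$k_0\Big|\int_0^Tg\,e^{-2ik_0\tau}d\tau\Big|\ge c\eta.\tag{25}$$

Take $k=k_0+i\eta$. By (17), $|\gamma|\le Ck_0^{-\alpha}$ and $|V_\pm|\le C\eta$. Let $\tilde\rho=\tilde a_-/\tilde a_+$. Because $J\ge0$, the function $v(t)=(e^tf_1-f_2)/(e^tf_1+f_2)$ satisfies $|v|\le1$ for real $t$. It also satisfies $v'=(1-v^2)/2$. Since $\rho=v(g)$ and $\tilde\rho=v(\tilde g)$, we obtain
$$|\tilde\rho|\le1,\qquad|\rho-\tilde\rho|\le|\gamma|.\tag{26}$$
By (18), $\dot{\tilde\rho}=2ik\cosh(\gamma)\tilde\rho+V_--V_+\tilde\rho^2$. Therefore, uniformly on $[0,T]$,
$$\dot{\tilde\rho}-2ik_0\tilde\rho=\tfrac12\dot{\tilde g}+ik_0\gamma+O\big(\eta|\tilde\rho|+\eta k_0^{-\alpha}\big).$$

Multiply by $e^{-2ik_0\tau}$ and integrate over $[0,T]$. The left-hand side becomes an exact derivative, whose integral has modulus at most $2$. Integrating the term $\dot{\tilde g}$ by parts and using $\tilde g+\gamma=g$, we get
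$$k_0\Big|\int_0^Tg\,e^{-2ik_0\tau}d\tau\Big|\le C\big(1+\eta k_0^{-\alpha}+\eta\|\tilde\rho\|_1\big).$$
With (25), this gives $\|\tilde\rho\|_1\ge c$ for large $k_0$. Then $\|\rho\|_2\ge c$ by (26), and $U(k_0+i\eta)\ge c\eta$ by (21).

By (19), $U\le C\eta$ on the upper half of the circle with center $k_0$ and radius $k_0/2$. Lemma 11 yields
$$c\eta\le H(3k_0/2)+C\eta^2/k_0.$$
Since $\eta/k_0\to0$, we have $H(3k_0/2)\ge ck_0^{1-\alpha}$. Such a $k_0$ exists in every interval $[\kappa,\Lambda\kappa]$ with $\kappa$ large, and $H$ is nondecreasing. Hence $H(k)\ge ck^{1-\alpha}$ for all large $k$.

Finally, $\Theta$ is Lipschitz on $\mathcal C^\alpha$ by (24), so $\{\Theta>0\}$ is open. Given any profile $G$, let $\xi_j=2^{j+1}\pi$, and choose $\epsilon_j\in\{-1,1\}$ with $\epsilon_j\operatorname{Re}\hat G(\xi_j)\ge0$. The Weierstrass series
$$G_1(s)=\sum_{j\ge0}\epsilon_j2^{-j\alpha}\cos(\xi_js)$$
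belongs to $\mathcal C^\alpha$. By orthogonality, $|\hat G(\xi_j)+t\hat G_1(\xi_j)|\ge t\,2^{-j\alpha-1}$ for all $t>0$. Thus $\Theta(G+tG_1)>0$ for all $t>0$, which proves density. ∎

## 7 Illustration

The following examples are analytical. They hold for either measurement and any fixed $q$.

We first consider a two-phase laminate whose layers accumulate at the sensor:
$$p(x)=2+(-1)^{\lfloor x^{-a}\rfloor},\qquad a>0.$$
Its $j$-th layer has width $\asymp j^{-1-1/a}$. The number of layers wider than $h$ is $\asymp h^{-a/(1+a)}$, and each interface between two of them contributes $4h$ to $\|p(\cdot+h)-p\|_2^2$. The remaining layers have total length $\asymp h^{1/(1+a)}$. Hence $\omega_2(h)^2\asymp h^{1/(1+a)}$, and Theorem 9 gives
$$N^\star\asymp N_0^{1+1/a}.$$
For $a=1$, this reads $N^\star\asymp q_c+\delta$, whereas a homogeneous rod has $\log N^\star\asymp\sqrt{q_c+\delta}$. The exponent is unchanged if the contrast is arbitrarily small and the layering is confined to an arbitrarily short interval $(0,x_0)$, although the constants change. Every exponent greater than $1$ occurs, and the exponent $1$ is excluded by Theorem 7(i).

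We next consider the profile $G(s)=\sum_{j\ge0}2^{-j\alpha}\cos(2^{j+1}\pi s)$ with $0<\alpha<1$. Theorem 10 gives $N^\star\asymp N_0^{1/(1-\alpha)}$. The bound $H(k)\ge ck^{1-\alpha}$ and (23) imply $\omega_1(h)\ge ch^\alpha$, so $\omega_2(h)\asymp h^\alpha$. Together with the laminates, this shows that both exponents of Theorem 9 are attained. The restriction $\alpha<1/2$ in that theorem is also sharp. Indeed, a piecewise constant coefficient with one jump has $\omega_2(h)\asymp h^{1/2}$, and it requires an exponential order by Theorem 7(ii).

## 8 Conclusion

With a suitable change of variable, the modal observer design of [11] works for every diffusion coefficient that is bounded above and away from zero. Its least order is governed by the attenuation of waves between the actuator and the sensor. This order is exponential in the number of modes to be stabilized for coefficients of bounded variation, and polynomial for the rough classes of Theorems 9 and 10. We have not determined which orders between $N^\star$ and $e^{CN_0}$ are successful. The analysis also assumes exact modal data, and it uses the position of the sensor at the end opposite to the actuator.

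## A Useful lemmas

The first lemma is a form of Nevanlinna's classical estimate in a half-disc.

**Lemma 11.** *Let $v$ be subharmonic on $\mathbb C$, $k_0\in\mathbb R$, $r>0$ and $H_0\ge0$. If $v\le H_0$ on $[k_0-r,k_0+r]$, then for $0\le\eta\le r/2$,*
$$v(k_0+i\eta)\le H_0+\frac\eta r\int_0^\pi v^+(k_0+re^{i\theta})\sin\theta\,d\theta.$$

**Proof.** The value $v(k_0+i\eta)$ is at most the mean of $v$ with respect to the harmonic measure of the upper half-disc at that point. The diameter contributes at most $H_0$. By odd reflection of the Poisson kernel, the density of this measure on the arc is
$$\frac{r^2-\eta^2}{2\pi}\left(\frac1{|re^{i\theta}-i\eta|^2}-\frac1{|re^{i\theta}+i\eta|^2}\right)\le\frac{2r\eta\sin\theta}{\pi(r^2-\eta^2)}\le\frac\eta r\sin\theta.\qquad∎$$

The second lemma is [12, Lemma 5.5(b)] after a change of scale.

**Lemma 12.** *A log-concave probability density $f$ on $\mathbb R$ with mean zero and variance $\sigma^2$ satisfies $f(0)\ge1/(8\sigma)$.*
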